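# A short convergence proof of the conjugate functional gain sequential minimal optimization algorithm for LS-SVM model

Claude

*Autonomous unpublished manuscript*

**Abstract**
The conjugate functional gain sequential minimal optimization (CFGSMO) algorithm of Yu, Ma and Li trains the least squares support vector machine (LS-SVM). Their main theorem states that its iterates converge to the solution of the dual problem. We give a short, self-contained proof in the same setting: a positive semi-definite kernel matrix, a positive penalty parameter and exact arithmetic. Completing a square bounds the optimality gap by a weighted sum of the functional gains that the algorithm compares when it selects a working set. Each iteration achieves at least the largest of these gains, so it removes a fixed fraction of the gap. No subsequences or limit points are needed. The proof also gives an explicit linear rate, and it allows any choice of the first index of the working set.

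**Keywords** LS-SVM model · Sequential minimal optimization · Functional gain · Linear convergence

## 1 Introduction

The least squares support vector machine (abbreviated as LS-SVM) of Suykens and Vandewalle [1] is a kernel method for classification and regression. Its dual problem minimizes a positive definite quadratic function under one linear equality constraint. Keerthi and Shevade [2] solved it by sequential minimal optimization (abbreviated as SMO), which changes two variables per iteration. Fan et al. [3] selected these variables with second-order information for standard SVMs, and Bo et al. [4] gave a related functional gain rule for the LS-SVM. Torres-Barrán et al. [5] accelerated SMO with conjugate directions.

Yu et al. [6] combined the last two ideas in the conjugate functional gain SMO algorithm (abbreviated as CFGSMO). Their main result, Theorem 5.1 of [6], is that the iterates converge to the dual solution. Its proof uses three lemmas and a compactness argument.

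We prove this theorem from two elementary inequalities. CFGSMO fixes an index $i$, computes the gains of the $n-1$ pairs containing $i$, and takes the best pair. The first inequality says that these $n-1$ gains already control the whole optimality gap, whatever $i$ is. The second says that the conjugate step achieves at least the best of them. Together they give convergence at a linear rate for every positive semi-definite kernel matrix and every positive penalty parameter.

Section 2 states the dual problem, and Sect. 3 reviews the closest earlier arguments. Section 4 recalls the algorithm. Section 5 contains the proof, and Sect. 6 concludes. Table 1 lists the notation.

**Table 1** Notation

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $K,\widetilde K$ | Kernel matrices | $\gamma$ | Penalty parameter |
| $\mathcal D$, $G$ | Dual function, its gradient | $V$ | Feasible subspace |
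| $e_\ell$ | Coordinate vector | $\lVert\cdot\rVert$ | Euclidean norm |
| $(i,j)$ | Working set | $f_{i\ell}$ | Gain of a plain SMO step |
| $s_k$ | Conjugate direction | $\rho_k$ | Step length |

## 2 Preliminaries of the LS-SVM model

Throughout, $n\ge2$, $y\in\mathbb R^n$, $\gamma>0$, and $K\in\mathbb R^{n\times n}$ is symmetric and positive semi-definite. With $\widetilde K=K+\gamma^{-1}I$, the dual problem is

$$
\min_{\alpha\in V}\ \mathcal D(\alpha)=\tfrac12\alpha^T\widetilde K\alpha-y^T\alpha,
\qquad V=\Big\{\alpha\in\mathbb R^n:\sum_{\ell}\alpha_\ell=0\Big\}. \tag{1}
$$

The gradient is $G(\alpha)=\widetilde K\alpha-y$. For all $\alpha,u\in\mathbb R^n$,

$$
\mathcal D(\alpha+u)=\mathcal D(\alpha)+G(\alpha)^Tu+\tfrac12u^T\widetilde Ku,
\qquad u^T\widetilde Ku\ge\|u\|^2/\gamma. \tag{2}
$$

As a positive definite quadratic, $\mathcal D$ has a unique minimizer $\alpha^*$ on the subspace $V$, and $G(\alpha^*)^Tu=0$ for all $u\in V$. Hence, (2) at $\alpha^*$ gives

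$$
\|\alpha-\alpha^*\|^2\le2\gamma\big(\mathcal D(\alpha)-\mathcal D(\alpha^*)\big),\qquad\alpha\in V. \tag{3}
$$

## 3 Related works on the convergence of SMO

This section records the earlier proofs and the ideas taken from them. None of their results is assumed in Sect. 5.

### 3.1 Limit point arguments

Yu et al. [6] first compare the conjugate gain with the plain gain, bound the step by the gain, and bound $\mathcal D$ from below. They then extract a convergent subsequence and a working set that occurs infinitely often. Two limit computations verify the optimality conditions at the limit point.

Torres-Barrán et al. [5] treat conjugate SMO with box constraints. They compare the selected pair with the maximal violating pair (abbreviated as MVP) and also pass to a limit point. Their linear rate concerns first-order selection, assumes positive definiteness and non-degeneracy, and needs a second compactness argument. The gain comparison in Lemma 5.2 below is due to them and is also Lemma 5.1 of [6]. We reprove it.

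### 3.2 Gap and gain arguments

Bounding the optimality gap by a multiple of the one-step decrease is a classical method of Polyak [7]; see Karimi et al. [8] for its use in greedy coordinate descent. Hush et al. [9] relate pair updates to the gap for standard SVMs. Ramesh et al. [10] give the closest short analysis. They prove a linear rate for plain MVP updates under a sum constraint, by identifying these updates with steepest descent in the 1-norm and applying a proximal Polyak–Łojasiewicz inequality in that norm.

Cristofari [11] measures optimality relative to the partial derivative of one reference coordinate in an almost cyclic method. Lee and Yun [12, Lemma 4] bound the gap in these terms. Lemma 5.1 below is Polyak's inequality with the same shift. Our observation is that, with $i$ as the reference coordinate, its terms are weighted copies of the very quantities that CFGSMO maximizes.

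## 4 The conjugate functional gain SMO

For $\ell\ne i$, define

$$
\eta_{i\ell}=(e_i-e_\ell)^T\widetilde K(e_i-e_\ell)\ge\frac2\gamma,
\qquad
f_{i\ell}(\alpha)=\frac{\big(G_i(\alpha)-G_\ell(\alpha)\big)^2}{2\eta_{i\ell}}. \tag{4}
$$

The functional gain $f_{i\ell}$ is the decrease of $\mathcal D$ under exact line search along $e_i-e_\ell$. Algorithm 1 is the iteration defined by Eqs. (10), (19), (20), (22) and (25) of [6].

**Algorithm 1** CFGSMO [6]

Fix a tolerance $\epsilon\ge0$ and a point $\alpha^0\in V$ (in [6], $\alpha^0=0$). Set $s_{-1}=0$. For $k=0,1,\dots$:

1. Stop if $\max_\ell G_\ell(\alpha^k)-\min_\ell G_\ell(\alpha^k)\le\epsilon$.
2. Choose $i\in\arg\max_\ell|G_\ell(\alpha^k)|$.
3. Choose $j\in\arg\max_{\ell\ne i}f_{i\ell}(\alpha^k)$ and put $h=e_i-e_j$.
4. Put $s_k=h+r_ks_{k-1}$, where $r_k$ minimizes $\psi(r)=(h+rs_{k-1})^T\widetilde K(h+rs_{k-1})$ over $\mathbb R$. Take $r_0=0$.
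5. Put $\alpha^{k+1}=\alpha^k+\rho_ks_k$, with the exact line search step $\rho_k=-G(\alpha^k)^Ts_k/s_k^T\widetilde Ks_k$.

Algorithm 4 of [6] implements these steps by storing $\widetilde Ks_k$ and $s_k^T\widetilde Ks_k$. It uses $-h$ in place of $h$, which does not change the iterates. Its initial gradient, printed as $0$, is to be read as $G(0)=-y$.

## 5 Convergence

### 5.1 Asymptotic convergence and linear rate

**Lemma 5.1** *For every $\alpha\in V$ and every index $i$,*

$$
\mathcal D(\alpha)-\mathcal D(\alpha^*)\le\gamma\sum_{\ell\ne i}\eta_{i\ell}\,f_{i\ell}(\alpha). \tag{5}
$$

*Proof* Write $G=G(\alpha)$ and $u=\alpha^*-\alpha$. Since $\sum_\ell u_\ell=0$, we have $-G^Tu=\sum_\ell(G_i-G_\ell)u_\ell$. By (2) and the scalar inequality $at-t^2/(2\gamma)\le\gamma a^2/2$,

$$
\mathcal D(\alpha)-\mathcal D(\alpha^*)
\le\sum_\ell\Big((G_i-G_\ell)u_\ell-\frac{u_\ell^2}{2\gamma}\Big)
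\le\frac\gamma2\sum_\ell(G_i-G_\ell)^2 .
$$

By (4), the last expression is the right side of (5). □

**Lemma 5.2** *Every iteration that does not stop at step 1 is well defined, gives $\alpha^{k+1}\in V$, and satisfies*

$$
\mathcal D(\alpha^k)-\mathcal D(\alpha^{k+1})\ge f_{ij}(\alpha^k). \tag{6}
$$

*Proof* Write $G=G(\alpha^k)$. Assume inductively that $\alpha^k,s_{k-1}\in V$ and $G^Ts_{k-1}=0$, as is true for $k=0$. The components of $G$ are not all equal, so step 3 selects $j$ with $G_j\ne G_i$. Thus $G^Ts_k=G_i-G_j\ne0$, so $s_k\neq0$ and $\rho_k$ is defined. By (2) and $\psi(r_k)\le\psi(0)=\eta_{ij}$,

$$
\mathcal D(\alpha^k)-\mathcal D(\alpha^{k+1})
=\frac{(G_i-G_j)^2}{2\psi(r_k)}
\ge\frac{(G_i-G_j)^2}{2\psi(0)}=f_{ij}(\alpha^k).
$$

Finally, $h\in V$ gives $s_k,\alpha^{k+1}\in V$, and $G(\alpha^{k+1})^Ts_k=G^Ts_k+\rho_ks_k^T\widetilde Ks_k=0$. □

**Theorem 5.1** *Let $K$ be symmetric positive semi-definite, let $\gamma>0$, and put $C=\gamma\max_i\sum_{\ell\ne i}\eta_{i\ell}$, so that $C\ge2$. Every iterate of Algorithm 1 satisfies*

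$$
\frac{\|\alpha^k-\alpha^*\|^2}{2\gamma}
\le\mathcal D(\alpha^k)-\mathcal D(\alpha^*)
\le\Big(1-\frac1C\Big)^k\big(\mathcal D(\alpha^0)-\mathcal D(\alpha^*)\big). \tag{7}
$$

*In particular, for $\epsilon=0$, either the algorithm stops at the global optimal solution $\alpha^*$ of (1), or the whole sequence $\{\alpha^k\}$ converges to $\alpha^*$. The same holds if step 2 chooses $i$ arbitrarily at each iteration.*

*Proof* Let $E_k=\mathcal D(\alpha^k)-\mathcal D(\alpha^*)$. By (5), the choice of $j$, and (6),

$$
E_k\le C\,f_{ij}(\alpha^k)\le C\,(E_k-E_{k+1}).
$$

Hence, $E_{k+1}\le(1-1/C)E_k$, and (7) follows with (3). If the algorithm stops at $\alpha^k$ with $\epsilon=0$, all gains in (5) vanish, so $\alpha^k=\alpha^*$. The rule in step 2 was never used. □

### 5.2 Short summary and discussion

The case $\alpha^0=0$ of Theorem 5.1 contains Theorem 5.1 of [6]. Of the original proof, only the gain comparison remains. The step bound, the lower bound on $\mathcal D$, the compact level set, the subsequence, the recurring working set and both limit computations are all replaced by the completed square in Lemma 5.1.

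A linear rate could also be assembled from [5] and [10]. That route needs Lemma 5.2 too. It then needs a comparison of the selected pair with the MVP, the characterization of 1-norm steepest descent, and the proximal Polyak–Łojasiewicz inequality in the 1-norm. Lemma 5.1 replaces these three steps. The longer route can give a better constant, and we do not claim that $C$ is optimal.

The proof also bounds the number of iterations when $\epsilon>0$ and $\alpha^0=0$. Since $\mathcal D(\alpha)\ge\|\alpha\|^2/(2\gamma)-y^T\alpha\ge-\gamma\|y\|^2/2$, we have $E_0\le\gamma\|y\|^2/2$. If iteration $k$ does not stop, some $\ell$ satisfies $|G_i(\alpha^k)-G_\ell(\alpha^k)|>\epsilon/2$. Then (4), (6) and (7) give

$$
\frac{\epsilon^2}4<2\eta_{i\ell}f_{ij}(\alpha^k)\le\frac{2C}\gamma E_k\le C\|y\|^2e^{-k/C},
\qquad\text{so}\qquad
k<C\ln\frac{4C\|y\|^2}{\epsilon^2}.
$$

For the Gaussian kernel used in the experiments of [6], $K_{\ell\ell}=1$ and $K_{i\ell}\ge0$. Hence, $\eta_{i\ell}\le2+2/\gamma$ and $C\le2(n-1)(\gamma+1)$, for all data and all kernel widths.

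## 6 Conclusion

For a positive semi-definite kernel matrix and a positive penalty parameter, the convergence of CFGSMO follows from two facts. The gap is at most $C$ times the gain of the selected pair, and the conjugate step achieves at least that gain. This proves the theorem of Yu et al. in full and adds a linear rate from the first iteration. The argument relies on unclipped steps, so it does not cover the box-constrained problem of [5]. It also does not quantify the additional speed-up from conjugation observed in [6].
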